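# Identifiability of the differential operator in a statistical finite element method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical finite element method (statFEM) builds a prior for a system response by passing a Gaussian source term through an elliptic equation. We determine which coefficients of the equation can be recognised from one response drawn from this prior, for a Matérn source in dimension at most three. In dimensions one and two, two priors are equivalent exactly when their diffusion tensors agree. In dimension three the advection fields must also agree, but only on the boundary. The evidence that $n$ measurements carry about the boundary advection is at most of order $\ln n$. For scalar diffusion we compute its leading coefficient, with and without noise, for quasi-uniform and for optimally placed measurement points. We also treat finite element Bayes factors and find the exact smoothness thresholds at which a discrepancy term conceals the advection and the diffusion.

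## 1. Introduction

The statistical finite element method combines sensor readings with a model given by a partial differential equation (PDE) [9]. Uncertain inputs of the PDE are treated as random, the law of the solution serves as a prior, and this prior is conditioned on the data. Since the prior is derived from a physical model, its marginal likelihood can also be used to choose between competing models.

Karvonen, Cirak and Girolami [11] analysed the version of statFEM in which

$$\mathcal Lu=-\nabla\cdot(A\nabla u)+\mathbf b\cdot\nabla u+cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$

and the source $f$ is a Gaussian process (GP) whose reproducing kernel Hilbert space (RKHS) is $H^k(\Omega)$. They motivate the induced prior on $u$ by the structure it inherits from (1). Yet their description of its RKHS shows that this space is $H^{k+2}(\Omega)\cap H_0^1(\Omega)$ for every $\mathcal L$. Accordingly, their convergence rates do not depend on $A$, $\mathbf b$ or $c$. A response that one operator produces from a source in $H^k(\Omega)$ is produced by any other operator from another such source.

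How much of $\mathcal L$, then, does the prior retain? We make this precise by asking when the priors of two operators are equivalent measures. If they are, no number of measurements of a single response can decide between the operators with certainty. The answer depends on the dimension, and in dimension three it involves the boundary.

### 1.1. Contributions

Let $\mathcal L_1$ and $\mathcal L_2$ be of the form (1) on $\Omega\subset\mathbb R^d$, $d\le3$, and let the source be a Matérn process of any smoothness.

- Theorem 1 characterises equivalence. The condition is $A_1=A_2$, together with $\mathbf b_1=\mathbf b_2$ on $\partial\Omega$ when $d=3$. In particular, neither reaction nor advection by a flow with no-slip walls can be detected consistently.
- Theorems 2 and 3 concern the Kullback–Leibler divergence between the laws of $n$ measurements. For $d=3$ and a common scalar diffusivity it equals
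$$(\beta\,\mathcal I+o(1))\ln n. \tag{2}$$
Here $\mathcal I$ is an explicit boundary integral, and we find $\beta$ for quasi-uniform points and for the best possible points.
- Theorem 4 shows that the Bayes factor then grows as $n^{\beta\mathcal I+o(1)}$, also when it is computed with sufficiently accurate finite elements.
- Theorem 5 characterises equivalence in the presence of a discrepancy term of any Sobolev smoothness.

Our central tool is Proposition 1. Advection perturbs the covariance by a relative term of order $-1$. This term cancels in the interior, because advection is skew-adjoint to leading order. What remains acts through the $(d-1)$-dimensional boundary, where an operator of order $-1$ first fails to be Hilbert–Schmidt when $d=3$.

### 1.2. Related work

The closest result is that of Bolin and Kirchner [5], who characterise equivalence when the covariance is a negative power of a self-adjoint operator $-\nabla\cdot(A\nabla)+c$. They too obtain conditions on the boundary. Theirs concern $c$ and reflect the dependence of the RKHS on the operator. Here the RKHS is fixed, advection is present, and the source covariance does not commute with the operator, so their spectral method does not apply.

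For stationary Matérn fields, the length-scale cannot be separated from the variance if $d\le3$ [18], whereas it can if $d\ge5$ [3] or $d=4$ [14]. Recent preprints [19, 20] quantify the logarithmic growth of information at $d=4$, and [20] gives its exact coefficient. That coefficient is proportional to the volume of the domain. The logarithm in (2) arises one dimension lower and comes entirely from the boundary.

Error estimates for statFEM with a fixed operator are given in [11, 13]. Okasaki, Hooten and Berdahl [12] fit advection–diffusion–reaction models with Matérn sources and examine identifiability numerically, taking the advection as known. For time-dependent stochastic PDEs, advection can be estimated from interior measurements [1].

The splitting of a solution operator into an interior and a boundary part is that of Boutet de Monvel [6]. That such boundary parts have $(d-1)$-dimensional spectral asymptotics was shown in general by Grubb [10].

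## 2. Statistical finite element methods

Let $d\le3$ and let $\mathcal L_i$, $i\in\{1,2\}$, have coefficients $A_i$, $\mathbf b_i$, $c_i$ in (1). The following is assumed throughout.

**Assumption 1 (Regularity).** The domain $\Omega$ is bounded and has a $C^\infty$ boundary with inward unit normal $\mathbf n$. The coefficients are real and in $C^\infty(\bar\Omega)$, and each $A_i$ is symmetric and positive-definite on $\bar\Omega$. Both Dirichlet problems are uniquely solvable, with solution operators $\mathcal L_i^{-1}$.

### 2.1. Gaussian process inference

Let $K$ be a Matérn kernel with smoothness $\nu>0$, length-scale $\ell$ and any positive variance. Set $k=\nu+d/2$, which need not be an integer. The source prior is $\mathrm{GP}(m,K)$ with $m\in H^k(\Omega)$. It induces the priors

$$\Pi_i=\mathrm{GP}(m_{u,i},K_{u,i}),\qquad m_{u,i}=\mathcal L_i^{-1}m,\qquad K_{u,i}(x,y)=\mathcal L_{i,x}^{-1}\mathcal L_{i,y}^{-1}K(x,y),$$

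which we view as measures on $\mathbb R^\Omega$. Given a set $X\subset\Omega$ of $n$ points, the data are

$$\mathbf Y=u(X)+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathrm N(0,\sigma_\varepsilon^2I), \tag{3}$$

where $\sigma_\varepsilon\ge0$ is fixed and $\boldsymbol\varepsilon$ is independent of $u$. If $u\sim\Pi_i$, then $\mathbf Y$ has the law $\mathbb P_i=\mathrm N(m_{u,i}(X),\Sigma_i)$, where $\Sigma_i=K_{u,i}(X,X)+\sigma_\varepsilon^2I$ is invertible. The Bayes factor and the Kullback–Leibler divergence are

$$\mathrm{BF}(X)=\frac{d\mathbb P_1}{d\mathbb P_2}(\mathbf Y),\qquad \mathrm{KL}(X)=\mathbb E_1[\ln\mathrm{BF}(X)].$$

A sequence of $n$-point sets $X_n$ is *quasi-uniform* if the fill-distance is $O(n^{-1/d})$ and, for some $c_0>0$, the balls of radius $c_0n^{-1/d}$ about the points are disjoint and contained in $\Omega$.

### 2.2. Finite element approximation

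In computations, $m_{u,i}$ and $K_{u,i}$ are replaced by a mean $m^{\rm FE}_{u,i}$ and a covariance $K^{\rm FE}_{u,i}$ built from $n_{\rm FE}$ basis functions. Let $\mathrm{BF}^{\rm FE}(X)$ be the resulting Bayes factor. We take the following hypothesis from [11].

**Assumption 2 (Finite element error).** For some $q>0$ and both $i$, the uniform norms of $m_{u,i}-m_{u,i}^{\rm FE}$ and $K_{u,i}-K^{\rm FE}_{u,i}$ are $O(n_{\rm FE}^{-q})$.

### 2.3. The discrepancy term

Model error is often represented by adding an independent process $\mathrm{GP}(m_d,K_d)$ to the response. The priors then become $\Pi_{d;i}=\mathrm{GP}(m_{u,i}+m_d,K_{u,i}+K_d)$.

## 3. Main results

We write $\mathcal H(R,X)$ for the RKHS of a kernel $R$ on $X$, and $\simeq$ for equality of spaces with equivalent norms. Recall that two Gaussian measures that are not equivalent are mutually singular. Complete proofs are in Section 6.

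### 3.1. Exact prior

**Theorem 1.** *If $d\le2$, then $\Pi_1$ and $\Pi_2$ are equivalent if and only if $A_1=A_2$. If $d=3$, they are equivalent if and only if*

$$A_1=A_2\ \text{ in }\Omega\qquad\text{and}\qquad\mathbf b_1=\mathbf b_2\ \text{ on }\partial\Omega.$$

The tangential part of $\mathbf b$ is thus visible on the boundary, even though the tangential derivatives of $u$ vanish there.

### 3.2. Finitely many measurements

**Theorem 2.** *Let $A_1=A_2$. Then $\mathrm{KL}(X)\le C(1+\ln n)$. Moreover, $\mathrm{KL}(X)\le C$ if $d\le2$, if $\mathbf b_1=\mathbf b_2$ on $\partial\Omega$, or if $X$ is confined to a fixed compact subset of $\Omega$. The constants do not depend on $X$ or $\sigma_\varepsilon$.*

Now let $d=3$ and $A_1=A_2=aI$ for a positive function $a$. On $\partial\Omega$, split $\mathbf w=(\mathbf b_2-\mathbf b_1)/a$ into its normal component $w_{\rm n}=\mathbf w\cdot\mathbf n$ and its tangential part $\mathbf w_{\rm t}$. Define

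$$\mathcal I=\frac1{64\pi}\int_{\partial\Omega}\Big(\big[\alpha_k+(k+1)^2\big]w_{\rm n}^2+\tfrac12\big[\alpha_k-(k+1)^2\big]|\mathbf w_{\rm t}|^2\Big)\,dy,\qquad \alpha_k=\frac{\Gamma(2k+3)}{\Gamma(k+2)^2}-1. \tag{4}$$

Both weights are positive by Lemma 3, so $\mathcal I=0$ exactly when $\mathbf b_1=\mathbf b_2$ on $\partial\Omega$.

**Theorem 3.** *Let $d=3$ and $A_1=A_2=aI$. If the sets $X_n$ are quasi-uniform, then*

$$\lim_{n\to\infty}\frac{\mathrm{KL}(X_n)}{\ln n}=\beta_{\rm qu}\,\mathcal I,\qquad\text{while}\qquad\lim_{n\to\infty}\ \sup_{\#X=n}\frac{\mathrm{KL}(X)}{\ln n}=\beta_{\rm opt}\,\mathcal I. \tag{5}$$

*The coefficients are as follows.*

| | $\beta_{\rm qu}$ | $\beta_{\rm opt}$ |
|---|---|---|
| $\sigma_\varepsilon>0$ | $1/(2k+4)$ | $1/(2k+3)$ |
| $\sigma_\varepsilon=0$ | $1/3$ | $1/2$ |

**Proof sketch.** Boundary layers with tangential frequency at most $\rho$ contribute about $\mathcal I\ln\rho$ to the divergence. The measurements resolve these layers up to $\rho=n^\beta$. The optimal coefficient is attained by grading the points towards the boundary.

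### 3.3. Finite element Bayes factor

**Theorem 4.** *Let $A_1=A_2$ and suppose that $\mathrm{KL}(X_n)\to\infty$. Under $\mathbb P_1$,*

$$\frac{\ln\mathrm{BF}(X_n)-\mathrm{KL}(X_n)}{\sqrt{2\,\mathrm{KL}(X_n)}}\longrightarrow\mathrm N(0,1)\quad\text{in distribution.}$$

*The same holds with $\mathrm{BF}^{\rm FE}$ in place of $\mathrm{BF}$ if $\sigma_\varepsilon>0$, Assumption 2 holds and $n\,n_{\rm FE}^{-q}\to0$.*

### 3.4. Inclusion of a discrepancy term

**Theorem 5.** *Suppose that $\mathcal H(K_d,\Omega)\simeq H^r(\Omega)$ for some $r>d/2$.*

*(i) If $r<k+2-d/4$, then $\Pi_{d;1}$ and $\Pi_{d;2}$ are equivalent for all $\mathcal L_1$ and $\mathcal L_2$.*

*(ii) If $k+2-d/4\le r<k+2$, they are equivalent if and only if $A_1=A_2$.*

*(iii) If $r\ge k+2$, they are equivalent if and only if $\Pi_1$ and $\Pi_2$ are.*

The error estimates with discrepancy in [11] assume $r\le k+2$. Within that range, advection is visible only at the endpoint.

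## 4. Example

Let $\Omega$ be the unit ball in $\mathbb R^3$ and let $\nu=1/2$, so that $k=2$. We compare $\mathcal L_1=-\Delta+\mathbf b\cdot\nabla+c$, $c\ge0$, with Poisson's equation, $\mathcal L_2=-\Delta$. Since $\alpha_2=19$,

$$\mathcal I=\frac1{64\pi}\int_{\partial\Omega}\big(28\,b_{\rm n}^2+5\,|\mathbf b_{\rm t}|^2\big)\,dy.$$

A uniform flow $\mathbf b=(v,0,0)$ gives $\mathcal I=19v^2/24$. With noisy data from the first model at quasi-uniform points, the Bayes factor is $n^{19v^2/192+o(1)}$ in probability. The rigid rotation $\mathbf b=v(-x_2,x_1,0)$ gives $\mathcal I=5v^2/24$.

For the vortex $\mathbf b=v(1-|x|^2)(-x_2,x_1,0)$, the two priors are equivalent however large $v$ and $c$ are. On the unit disc, the planar versions of all three flows give priors equivalent to that of Poisson's equation.

## 5. Concluding remarks

Up to equivalence, a statFEM prior with a Matérn source retains the diffusion tensor and, in dimension three, the boundary values of the advection. The scope of this conclusion is as follows.

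- The results are asymptotic and concern one response. A bounded divergence may still be large, and responses to independent sources contribute additively.
- The source kernel is the same in both models, and the boundary is smooth. We have not treated edges or corners.
- The exact coefficient (4) is proved only for scalar diffusion. Theorems 1, 2, 4 and 5 allow anisotropy.
- Formally setting $k=0$ in (4) makes the tangential weight vanish. This suggests that white-noise forcing reveals only $\mathbf b\cdot\mathbf n$, but our proofs do not cover that case.

## 6. Proofs

We first reduce all five theorems to properties of one operator $S$, then locate its leading part on the boundary and compute it. Singular values are denoted by $s_j$, Hilbert space adjoints by $*$, formal $L^2$ adjoints by $\dagger$, and the trace on $\partial\Omega$ by $\gamma$. We abbreviate Hilbert–Schmidt to HS and classical pseudodifferential operator to ΨDO.

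Set $\kappa=\sqrt{2\nu}/\ell$ and $\mathcal M=\kappa^2-\Delta$. After multiplying the data by a constant, we may assume that convolution with $K$ is $\mathcal M^{-k}$. Give $H^k(\mathbb R^d)$ the norm $\|\mathcal M^{k/2}\cdot\|_{L^2}$. Then $\mathcal H=\mathcal H(K,\Omega)$ is $H^k(\Omega)$ with the quotient norm. If $\mathsf R:H^k(\mathbb R^d)\to\mathcal H$ denotes restriction, then $\mathsf R^*$ is the minimum-norm extension and $\mathsf R\mathsf R^*=I$.

### 6.1. Standard results

**(F1)** The Dirichlet solution operators of our elliptic operators and their formal adjoints map $H^s(\Omega)$ to $H^{s+2}(\Omega)$ for $s\ge-1$. Away from the boundary they agree with a parametrix up to smoothing operators. The Poisson operator, which solves the homogeneous equation with given boundary values, maps $H^{s-1/2}(\partial\Omega)$ to $H^s(\Omega)$ for $s\ge1$ [17]. On a smooth bounded domain or closed manifold of dimension $d'$, the embedding $H^{s+\delta}\to H^s$ has $s_j=O(j^{-\delta/d'})$ [8].

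**(F2)** In dimension $d'$, a ΨDO of order in $[-d'/2,0]$ with compactly supported kernel is HS on $L^2$ only if its principal symbol vanishes. Indeed, in a chart the HS norm is a multiple of the $L^2$ norm of the full symbol.

**(F3)** Let $d\ge2$, and let $\eta\ne0$ be tangent to $\partial\Omega$ at $y$. If $\Psi$ is a ΨDO on $\mathbb R^d$ of order $s<-1$ with principal symbol $\psi$, then $\gamma\Psi\gamma^\dagger$ is a ΨDO on $\partial\Omega$ of order $s+1$ with principal symbol $\frac1{2\pi}\int_{\mathbb R}\psi(y,\eta+\tau\mathbf n)\,d\tau$. If $\mathcal P$ is the Poisson operator of $\kappa^2-\nabla\cdot(A\nabla)$ and $\mathbf w$ is a smooth vector field, then $\gamma(\mathbf w\cdot\nabla)\mathcal P$ is a ΨDO of order one with principal symbol $\mathbf w\cdot\zeta$. Here $\zeta=\mathrm i\eta-\mu\mathbf n$, and $\mu$ is the root of $\zeta^\intercal A\zeta=0$ with $\operatorname{Re}\mu>0$. See [17, Chapter 7] and [6].

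**(F4)** Let $d=3$ and $\Lambda=(1-\Delta_{\partial\Omega})^{1/2}$, with real orthonormal eigenfunctions $e_j$ and eigenvalues $\lambda_j\asymp j^{1/2}$. If $\Psi$ is a ΨDO of order $-2$ on $\partial\Omega$ with principal symbol $\psi$, then

$$\sum_{\lambda_j\le\rho}\langle\Psi e_j,e_j\rangle=\frac{\ln\rho}{4\pi^2}\int_{\partial\Omega}\int_{|\eta|=1}\psi\,d\eta\,dy+o(\ln\rho). \tag{6}$$

This follows from the local Weyl law [16, Chapter 5] for $\Psi\Lambda^2$ and summation by parts.

**(F5)** If $d=3$ and $X$ has sufficiently small fill-distance $h$, then [4, Theorem 4.1]

$$\|u\|_{L^2(\Omega)}\le C\big(h^{k+2}\|u\|_{H^{k+2}(\Omega)}+h^{3/2}|u(X)|\big). \tag{7}$$

**(F6)** By the Feldman–Hájek theorem in RKHS form [7], $\mathrm{GP}(m_1,R_1)$ and $\mathrm{GP}(m_2,R_2)$ on $X$ are equivalent if and only if $m_1-m_2\in\mathcal H(R_2,X)$ and

$$R_1(x,y)=\langle(I+D)R_2(\cdot,x),R_2(\cdot,y)\rangle_{R_2} \tag{8}$$

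for a self-adjoint HS operator $D$ such that $I+D$ is boundedly invertible.

### 6.2. Transformed reproducing kernel Hilbert spaces

The operator $U=\mathcal L_2\mathcal L_1^{-1}$ is an isomorphism of $\mathcal H$. Put $S=UU^*-I$.

Let $X$ be $\Omega$ or a finite subset of it. Let $K_0$ be a positive-semidefinite kernel on $X$, which will be zero, the discrepancy kernel or the noise covariance. Set $R_i=K_{u,i}+K_0$ and

$$V:\mathcal H\to\mathcal H(R_2,X),\qquad Vf=(\mathcal L_2^{-1}f)|_X,\qquad D=VSV^*.$$

For the data (3) we identify $\mathcal H(R_2,X)$ isometrically with Euclidean $\mathbb R^n$, so that $Vf=\Sigma_2^{-1/2}(\mathcal L_2^{-1}f)(X)$.

**Lemma 1.** *We have $\|V\|\le1$, and the measures $\mathrm{GP}(m_{u,i},R_i)$ are equivalent if and only if $D$ is HS. If $\sum_js_j(S)^3<\infty$, then for the data (3), uniformly in $X$ and $\sigma_\varepsilon$,*

$$\mathrm{KL}(X)=\tfrac14\|D\|_{\rm HS}^2+O(1). \tag{9}$$

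**Proof.** The map $\mathcal L_2^{-1}$ is an isometry of $\mathcal H$ onto $\mathcal H(K_{u,2},\Omega)$ [11, Section 6.2]. Neither restriction to $X$ nor addition of $K_0$ increases an RKHS norm, so $\|V\|\le1$.

The element $l_x=V^*R_2(\cdot,x)$ represents $f\mapsto(\mathcal L_2^{-1}f)(x)$. Since $\mathcal L_1^{-1}=\mathcal L_2^{-1}U$, we have $K_{u,2}(x,y)=\langle l_x,l_y\rangle$ and $K_{u,1}(x,y)=\langle U^*l_x,U^*l_y\rangle$. This gives (8). Choose $C\ge1$ with $C^{-1}\le I+S\le C$. As $V$ is a contraction, also $C^{-1}\le I+D\le C$. The means differ by $\mathbf v=V(U-I)m$, whose norm is bounded uniformly. The claim on equivalence now follows from (F6).

Under $\mathbb P_1$ we can write $\Sigma_2^{-1/2}(\mathbf Y-m_{u,2}(X))=\mathbf v+(I+D)^{1/2}\mathbf z$ with $\mathbf z\sim\mathrm N(0,I)$. Hence $2\,\mathrm{KL}(X)=\operatorname{tr}D-\ln\det(I+D)+|\mathbf v|^2$ and

$$\ln\mathrm{BF}(X)=\mathrm{KL}(X)+\tfrac12(\mathbf z^\intercal D\mathbf z-\operatorname{tr}D)+\mathbf v^\intercal(I+D)^{1/2}\mathbf z. \tag{10}$$

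On the spectrum of $D$ we have $x-\ln(1+x)=x^2/2+O(|x|^3)$ uniformly. Since $s_j(D)\le s_j(S)$, we obtain (9). ∎

### 6.3. Reduction to the boundary

Suppose that $A_1=A_2=A$ and put $\mathbf w=\mathbf b_2-\mathbf b_1$. Extend both smoothly to $\mathbb R^d$ so that $A$ stays positive-definite and $A=I$, $\mathbf w=0$ outside a compact set. Let $\mathcal L_0=\kappa^2-\nabla\cdot(A\nabla)$. Its inverse $Q$ on $\mathbb R^d$ is a ΨDO of order $-2$. With $\mathcal P$ its Poisson operator on $\Omega$, define

$$W=\gamma(\mathbf w\cdot\nabla)\mathcal P,\qquad Z=\mathcal PW\gamma Q\mathsf R^*:\mathcal H\to\mathcal H.$$

Note that $Z=0$ if $\mathbf w$ vanishes on $\partial\Omega$.

**Proposition 1.** *If $A_1=A_2$, then*

$$S=-(Z+Z^*)+S_0,\qquad s_j(S_0)=O(j^{-2/d}). \tag{11}$$

*The operator $Z$ has finite rank if $d=1$, and $s_j(Z)=O(j^{-1/(d-1)})$ otherwise. In particular, $S_0$ is HS and $s_j(S)=O(j^{-1/2})$. If $A_i=aI$, the same holds for the operator $Z$ formed with $A=I$ and $\mathbf w=(\mathbf b_2-\mathbf b_1)/a$.*

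**Proof.** Call an operator on $\mathcal H$ negligible if $s_j=O(j^{-2/d})$. By (F1), this includes every operator that is bounded into $H^{k+2}(\Omega)$.

We have $U=I+T$, where $T=(\mathbf w\cdot\nabla+c_2-c_1)\mathcal L_1^{-1}$ maps into $H^{k+1}(\Omega)$. Thus $s_j(T)=O(j^{-1/d})$, and $S-T-T^*=TT^*$ is negligible. The Dirichlet solution operator of $\mathcal L_0$ is $G=\mathsf RQ\mathsf R^*-\mathcal P\gamma Q\mathsf R^*$, and

$$\mathcal L_1^{-1}-G=-G(\mathbf b_1\cdot\nabla+c_1-\kappa^2)\mathcal L_1^{-1}$$

maps into $H^{k+3}(\Omega)$. Up to a negligible operator, $T$ therefore equals

$$(\mathbf w\cdot\nabla)G=\mathsf R\Psi\mathsf R^*-(\mathbf w\cdot\nabla)\mathcal P\gamma Q\mathsf R^*,\qquad\Psi=(\mathbf w\cdot\nabla)Q.$$

The principal symbol $\mathrm i\,\mathbf w\cdot\xi/\xi^\intercal A\xi$ of $\Psi$ is imaginary, and $\Psi^*=\mathcal M^{-k}\Psi^\dagger\mathcal M^k$ has the conjugate principal symbol. Hence $\Psi+\Psi^*$ has order $-2$, and $\mathsf R(\Psi+\Psi^*)\mathsf R^*$ is negligible.

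For $g=\gamma Q\mathsf R^*f\in H^{k+3/2}(\partial\Omega)$, the function $v=(\mathbf w\cdot\nabla)\mathcal Pg-\mathcal PWg$ has zero trace and satisfies $\mathcal L_0v=[\mathcal L_0,\mathbf w\cdot\nabla]\mathcal Pg$. The commutator has order two, so $\|v\|_{H^{k+2}}\le C\|\mathcal Pg\|_{H^{k+2}}\le C\|f\|_{\mathcal H}$. This proves (11).

The operator $W\gamma Q\mathsf R^*$ maps into $H^{k+1/2}(\partial\Omega)$, while $\mathcal P$ is bounded from $H^{k-1/2}(\partial\Omega)$ to $\mathcal H$. So (F1) gives the bound on $s_j(Z)$. For $d=1$ the boundary is a finite set.

If $A_i=aI$, take $G$ to be the Dirichlet solution operator of $\mathcal M$. Then $\mathcal L_1(a^{-1}Gf)-f$ is a first-order differential operator applied to $Gf$. Hence $\mathcal L_1^{-1}-a^{-1}G$ maps into $H^{k+3}(\Omega)$, and $T-a^{-1}(\mathbf b_2-\mathbf b_1)\cdot\nabla G$ is negligible. The rest of the argument is unchanged. ∎

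**Proposition 2.** *(i) Let $X=\Omega$, and suppose that $\mathcal H(R_2,\Omega)$ embeds continuously in $H^{k+2-\delta}(\Omega)$ for some $\delta\in[0,d/4]$. If $D$ is HS, then $A_1=A_2$.*

*(ii) If $d=3$, $A_1=A_2$ and $S$ is HS, then $\mathbf b_1=\mathbf b_2$ on $\partial\Omega$.*

**Proof.** (i) Let $s=k+2-\delta$ and let $\chi\in C_c^\infty(\Omega)$ be real. The operator $N=\chi\mathcal M^{s/2}\chi$ is bounded from $\mathcal H(R_2,\Omega)$ to $L^2$. Hence

$$NDN^*=N_1N_1^*-N_2N_2^*,\qquad N_i=N\mathcal L_i^{-1}\mathsf R:H^k(\mathbb R^d)\to L^2,$$

is HS. By (F1), $N_i$ is the sum of a smoothing operator, which is HS, and a ΨDO $\Psi_i$ with compactly supported kernel and principal symbol $\chi^2|\xi|^s/\xi^\intercal A_i\xi$. Therefore $\Psi_1\mathcal M^{-k}\Psi_1^\dagger-\Psi_2\mathcal M^{-k}\Psi_2^\dagger$ is HS. It has order $-2\delta\ge-d/2$ and principal symbol

$$\chi^4|\xi|^{2s-2k}\big[(\xi^\intercal A_1\xi)^{-2}-(\xi^\intercal A_2\xi)^{-2}\big].$$

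By (F2) this symbol vanishes. Since $\chi$ is arbitrary, $A_1=A_2$.

(ii) As $k>3/2$, the map $\mathsf Cf=(\Lambda^{k-1/2}\gamma f,\Lambda^{k-3/2}\gamma\partial_{\mathbf n}f)$ is bounded from $\mathcal H$ to $L^2(\partial\Omega)^2$. We have

$$\mathsf CZ\mathsf C^*=(\mathsf C\mathcal P)\,W\,\big(\gamma Q\mathcal M^{-k}(\mathsf C\mathsf R)^\dagger\big).$$

By (F3), the three factors are matrices of ΨDOs of orders $k-1/2$, $1$ and $-k-3/2$. For $|\eta|=1$ their principal symbols are $\mathbf p$, $\mathbf w\cdot\zeta$ and $\mathbf q^*$, where

$$\mathbf p=\begin{pmatrix}1\\-\mu\end{pmatrix},\qquad\mathbf q=\begin{pmatrix}\theta_0\\ \mathrm i\theta_1\end{pmatrix},\qquad\theta_l=\frac1{2\pi}\int_{\mathbb R}\frac{\tau^l\,d\tau}{|\xi|^{2k}\,\xi^\intercal A\xi},\qquad\xi=\eta+\tau\mathbf n.$$

By (11), $\mathsf C(Z+Z^*)\mathsf C^*$ is HS. It has order $-1$ on a surface, so (F2) gives

$$(\mathbf w\cdot\zeta)\,\mathbf p\mathbf q^*+\overline{(\mathbf w\cdot\zeta)}\,\mathbf q\mathbf p^*=0.$$

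Since $\theta_0>0$, $\theta_1\in\mathbb R$ and $\operatorname{Re}\mu>0$, the vectors $\mathbf p$ and $\mathbf q$ are linearly independent over $\mathbb C$. Applying the identity to a non-zero vector orthogonal to $\mathbf p$ yields $\mathbf w\cdot\zeta=0$. The real part gives $\mathbf w\cdot\mathbf n=0$. It then follows that $\mathbf w\cdot\eta=0$ for every unit tangent $\eta$. ∎

### 6.4. Boundary layers

In this section we work in the setting of Theorem 3 and use the version of $Z$ with $A=I$. Thus $Q=\mathcal M^{-1}$ and $\mathbf w\cdot\zeta=\mathrm i\,\mathbf w\cdot\eta-w_{\rm n}|\eta|$.

Use coordinates $x=y+t\mathbf n(y)$ in a two-sided collar of $\partial\Omega$. Fix a smooth cutoff $\chi(t)$ that is supported in the collar and equals one near $t=0$. For $p\in H^s(\mathbb R)$, $s\in\mathbb R$, put $\|p\|_s=\|(1-\partial_t^2)^{s/2}p\|_{L^2}$ and $p^{[\alpha]}=(1-\partial_t^2)^\alpha p$, and define

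$$p(t\Lambda)g=\sum_j\langle g,e_j\rangle\,p(\lambda_jt)\,e_j(y),\qquad P_pg=\chi(t)\,p(t\Lambda)g.$$

Let $\mathcal M_0=\Lambda^2-\partial_t^2$ on the cylinder $\partial\Omega\times\mathbb R$. Separation of variables gives

$$\|\mathcal M_0^{s/2}p(t\Lambda)g\|_{L^2}=\|p\|_s\|\Lambda^{s-1/2}g\|_{L^2},\quad\ \mathcal M_0^\alpha\,p(t\Lambda)=p^{[\alpha]}(t\Lambda)\Lambda^{2\alpha},\quad\ t\,p(t\Lambda)=(tp)(t\Lambda)\Lambda^{-1}. \tag{12}$$

In particular, $P_p:H^{s-1/2}(\partial\Omega)\to H^s(\mathbb R^3)$ has norm at most $C_s\|p\|_s$.

**Lemma 2.** *For $s,\alpha\in\mathbb R$ and $p\in H^s(\mathbb R)$, the operator $\mathsf R(\mathcal M^\alpha P_p-P_{p^{[\alpha]}}\Lambda^{2\alpha})$ is compact from $H^{s-1/2}(\partial\Omega)$ to $H^{s-2\alpha}(\Omega)$.*

**Proof.** By density we may take $p$ to be a Schwartz function. By (12) the operator is $\mathcal E\,p(t\Lambda)$, where $\mathcal E=\mathsf R(\mathcal M^\alpha\chi-\chi\mathcal M_0^\alpha)$. Both powers are ΨDOs [2, 15]. Their principal symbols agree at $t=0$, where the Euclidean and product metrics coincide.

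Let $\chi_1(t)$ be a cutoff in the collar that equals one near the support of $\chi$. Then $\mathcal E$ is the restriction to $\Omega$ of

$$(\chi_1\mathcal M^\alpha\chi-\chi\mathcal M_0^\alpha\chi_1)+(1-\chi_1)\mathcal M^\alpha\chi-\chi\mathcal M_0^\alpha(1-\chi_1).$$

The principal symbol of the first term is divisible by $t$, the second term is smoothing, and $1-\chi_1$ is divisible by $t$. Hence $\mathcal E=\mathcal E_1t+\mathcal E_2$, where $\mathcal E_1$ loses $2\alpha$ Sobolev derivatives and $\mathcal E_2$ loses $2\alpha-1$. By the last identity in (12), $\mathcal E\,p(t\Lambda)$ is bounded into $H^{s-2\alpha+1}(\Omega)$, which embeds compactly in $H^{s-2\alpha}(\Omega)$. ∎

Let $\mathfrak h$ be $H^k(0,\infty)$ with the quotient norm of $\|\cdot\|_k$. The operator

$$J_p=\mathsf RP_p\Lambda^{1/2-k}:L^2(\partial\Omega)\to\mathcal H$$

depends only on $p|_{(0,\infty)}$, so $\|J_p\|\le C\|p\|_{\mathfrak h}$.

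For $\varphi\in C_c^\infty(0,\infty)$, set $\tilde J_\varphi=\mathsf R\mathcal M^{-k}P_\varphi\Lambda^{k+1/2}$. If $g$ is a finite combination of the $e_j$, then $P_\varphi\Lambda^{k+1/2}g\in C_c^\infty(\Omega)$. Its image under $\mathcal M^{-k}$ is therefore orthogonal to $\ker\mathsf R$, and

$$\langle f,\tilde J_\varphi g\rangle_{\mathcal H}=\int_\Omega f\,P_\varphi\Lambda^{k+1/2}g\,dx,\qquad f\in\mathcal H. \tag{13}$$

We write $\equiv$ for equality modulo compact operators.

**Lemma 3.** *(i) The functions $p=\varphi^{[-k]}$, $\varphi\in C_c^\infty(0,\infty)$, are dense in $\mathfrak h$ and satisfy $J_p\equiv\tilde J_\varphi$.*

*(ii) $J_{p'}^*J_p\equiv\langle p,p'\rangle_{\mathfrak h}I$ for all $p,p'\in\mathfrak h$.*

*(iii) $Z=F_1BF_2^*$, where $B$ is a ΨDO of order $-1$ with principal symbol $|\eta|^{-2}\,\mathbf w\cdot\zeta$, and $F_i\equiv J_{p_i}$ for certain $p_1,p_2\in\mathfrak h$. The numbers $g_{ij}=\langle p_i,p_j\rangle_{\mathfrak h}$ satisfy*

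$$16\,g_{11}g_{22}=\alpha_k>(k+1)^2=16\,g_{12}^2. \tag{14}$$

**Proof.** (i) As in (13), $\langle p',\varphi^{[-k]}\rangle_{\mathfrak h}=\int p'\varphi\,dt$, which proves density. The second claim is Lemma 2 with $s=\alpha=-k$.

(ii) By continuity, take $p=\varphi^{[-k]}$. Write $\chi^2dx=(1+t\omega)\,dy\,dt$, where $\omega$ is smooth on the cylinder with bounded derivatives. By (13),

$$\langle J_{p'}g',\tilde J_\varphi g\rangle_{\mathcal H}=\iint(1+t\omega)\,[p'(t\Lambda)\Lambda^{1/2-k}g']\,[\varphi(t\Lambda)\Lambda^{k+1/2}g]\,dy\,dt.$$

The term $1$ contributes $\langle g,g'\rangle\int p'\varphi\,dt$. By (12) and the duality of $H^k$ and $H^{-k}$, the term $t\omega$ contributes at most $C\|g'\|\,\|\Lambda^{-1}g\|$. It therefore defines a compact operator.

(iii) Take

$$F_1=\mathcal P\Lambda^{1/2-k},\qquad B=\Lambda^{k-1/2}W\Lambda^{-k-3/2},\qquad F_2=\mathsf R\mathcal M^{-k-1}\gamma^\dagger\Lambda^{k+3/2}.$$

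Let $p_1$ be a Schwartz function equal to $e^{-t}$ for $t\ge0$. Since $p_1^{[1]}=0$ on $(0,\infty)$, Lemma 2 shows that $\mathcal M(J_{p_1}-F_1)=\mathcal MJ_{p_1}$ is compact into $H^{k-2}(\Omega)$. The operators $J_{p_1}$ and $F_1$ have the same boundary values, so $F_1\equiv J_{p_1}$ by (F1).

If $\delta_0$ is the Dirac mass at zero, then $\gamma^\dagger=P_{\delta_0}\Lambda$. Lemma 2 with $s=-k-2$ and $\alpha=-k-1$ gives $F_2\equiv J_{p_2}$ for $p_2=\delta_0^{[-k-1]}$.

We compute the $g_{ij}$ by Wiener–Hopf factorisation. The isometry $(1-\partial_t)^k:H^k(\mathbb R)\to L^2(\mathbb R)$ and its inverse preserve support in $(-\infty,0]$, so it induces an isometry of $\mathfrak h$ onto $L^2(0,\infty)$. This isometry sends $p_1$ to $2^ke^{-t}$ and $p_2$ to the restriction of

$$\phi(t)=(1-\partial_t)^{-1}(1+\partial_t)^{-k-1}\delta_0=\frac{e^t}{\Gamma(k+1)}\int_{\max\{t,0\}}^\infty\tau^ke^{-2\tau}\,d\tau.$$

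Thus $g_{11}=2^{2k-1}$ and, by Fubini's theorem, $g_{12}=2^k\int_0^\infty\tau^{k+1}e^{-2\tau}d\tau/\Gamma(k+1)=(k+1)/4$. For $t<0$ we have $\phi(t)=2^{-k-1}e^t$. Plancherel's theorem and the duplication formula then give

$$g_{22}=\frac1{2\pi}\int_{\mathbb R}\frac{d\tau}{(1+\tau^2)^{k+2}}-2^{-2k-3}=2^{-2k-3}\alpha_k.$$

The inequality in (14) is the Cauchy–Schwarz inequality. It is strict because $\phi$ is not a multiple of $e^{-t}$ on $(0,\infty)$. ∎

The next proposition turns the resolution of a point set into a value of the divergence.

**Proposition 3.** *Let $X_n$ be $n$-point sets with associated operators $V=V_n$, and let $\rho=n^\beta$ with $\beta>0$. Suppose that*

$$\sum_{\lambda_j>\rho}\lambda_j^{-2}|VJ_pe_j|^2=O(1)\qquad\text{for }p\in\{p_1,p_2\}. \tag{H}$$

*Then $\limsup_n\mathrm{KL}(X_n)/\ln n\le\beta\mathcal I$. If also*

$$\sum_{\lambda_j\le\rho}\lambda_j^{-2}\|(I-V^*V)\tilde J_\varphi e_j\|_{\mathcal H}^2=o(\ln n)\qquad\text{for each }\varphi\in C_c^\infty(0,\infty), \tag{L}$$

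*then $\mathrm{KL}(X_n)/\ln n\to\beta\mathcal I$.*

**Proof.** Call a sequence of operators *small* if its HS norm is $o(\sqrt{\ln n})$. Let $E$ be the orthogonal projection onto the span of the $e_j$ with $\lambda_j\le\rho$, so that $\|E\Lambda^{-1}\|_{\rm HS}^2=O(\ln n)$. Put $M=V^*V$ and

$$F=(F_1\ \ F_2),\qquad\mathbf B=\begin{pmatrix}0&B\\B^*&0\end{pmatrix},\qquad H=FE\mathbf BEF^*.$$

Then $Z+Z^*=F\mathbf BF^*$, and both $\Lambda\mathbf B$ and $\mathbf B\Lambda$ are bounded.

*Compact terms.* Let $N$ be a fixed compact operator. Then $NE\Lambda^{-1}$ is small because $\|Ne_j\|\to0$. Also $VN\Lambda^{-1}$ is small, because $V$ is a contraction of rank at most $n$ and $s_j(N\Lambda^{-1})=o(j^{-1/2})$.

*High frequencies.* By (H), Lemma 3(iii) and the preceding paragraph, $VF(I-E)\Lambda^{-1}$ is small. Since $\mathbf B-E\mathbf BE=(I-E)\mathbf B+E\mathbf B(I-E)$, it follows from (11) that $D+VHV^*$ is small. Hence $\|D\|_{\rm HS}\le\|H\|_{\rm HS}+o(\sqrt{\ln n})$.

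*Low frequencies.* By Lemma 3, each $F_i$ is the sum of some $\tilde J_\varphi$, a compact operator and an operator of arbitrarily small norm. Under (L), $(I-M)FE\Lambda^{-1}$ is therefore small, and so is $(I-M)H$. Since

$$\|VHV^*\|_{\rm HS}\ge\|MHM\|_{\rm HS}\ge\|H\|_{\rm HS}-2\|(I-M)H\|_{\rm HS},$$

we then have $\|D\|_{\rm HS}=\|H\|_{\rm HS}+o(\sqrt{\ln n})$.

*The constant.* We have $\|H\|^2_{\rm HS}=\operatorname{tr}[(F^*FE\mathbf BE)^2]$. By Lemma 3, $F^*F$ differs from the constant matrix $(g_{ij})$ by a compact operator, whose contribution is $o(\ln n)$. With $B_\rho=EBE$, this gives

$$\|H\|_{\rm HS}^2=2g_{11}g_{22}\operatorname{tr}(B_\rho B_\rho^*)+2g_{12}^2\operatorname{tr}(B_\rho^2)+o(\ln n).$$

For $B'\in\{B,B^*\}$ we have $\|(I-E)B'E\|_{\rm HS}\le\rho^{-1}\|\Lambda B'\|\,\|E\|_{\rm HS}=O(1)$. Therefore $\operatorname{tr}(EBEB'E)=\operatorname{tr}(EBB')+O(1)$, and (6) applies. Moreover,

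$$\int_{|\eta|=1}|\mathbf w\cdot\zeta|^2d\eta=2\pi\big(w_{\rm n}^2+\tfrac12|\mathbf w_{\rm t}|^2\big),\qquad\int_{|\eta|=1}(\mathbf w\cdot\zeta)^2d\eta=2\pi\big(w_{\rm n}^2-\tfrac12|\mathbf w_{\rm t}|^2\big).$$

Inserting (14) yields $\|H\|_{\rm HS}^2=4\mathcal I\ln\rho+o(\ln n)$. Both claims follow from (9). ∎

### 6.5. Proofs of main results

**Proof of Theorems 1 and 5.** Take $X=\Omega$ and $K_0=0$ or $K_0=K_d$. The common shift $m_d$ does not affect equivalence. By Lemma 1 we must decide when $D=VSV^*$ is HS.

Put $\delta=0$ if $K_0=0$, and $\delta=\max\{k+2-r,0\}$ otherwise. The space $\mathcal H(R_2,\Omega)=\mathcal H(K_{u,2},\Omega)+\mathcal H(K_0,\Omega)$ embeds continuously in $H^{k+2-\delta}(\Omega)$. By Proposition 2(i), the condition $A_1=A_2$ is necessary whenever $\delta\le d/4$.

If $\delta=0$, then $\|f\|_{\mathcal H}\le C\|\mathcal L_2^{-1}f\|_{H^{k+2}}\le C\|Vf\|$. So $V$ has a bounded left inverse, and $D$ is HS exactly when $S$ is. Given $A_1=A_2$, Proposition 1 shows that $S$ is HS if $d\le2$ or if $\mathbf b_1=\mathbf b_2$ on $\partial\Omega$. Proposition 2(ii) is the converse for $d=3$. This proves Theorem 1 and Theorem 5(iii).

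If $\delta>0$, then $V$ factors through the embedding $H^{k+2}(\Omega)\to H^r(\Omega)$, so $s_j(V)=O(j^{-\delta/d})$. Hence $s_j(D)=O(j^{-2\delta/d})$, which is square-summable when $\delta>d/4$. This proves (i). If $A_1=A_2$, Proposition 1 improves the bound to $O(j^{-1/2-2\delta/d})$, which proves (ii). ∎

**Proof of Theorem 2.** Since $D$ has rank at most $n$, Proposition 1 gives $\|D\|_{\rm HS}^2\le\sum_{j\le n}s_j(S)^2\le C(1+\ln n)$. The sum is bounded if $d\le2$ or $Z=0$.

If $X$ lies in a fixed compact set, choose $\chi\in C_c^\infty(\Omega)$ equal to one on that set. Then $VZ=VZ'$ for $Z'=\mathcal L_2\chi\mathcal L_2^{-1}Z$. Functions in the range of $Z$ solve $\mathcal L_0v=0$, so by interior regularity $Z'$ is smoothing and hence HS. Thus $\|D\|_{\rm HS}\le2\|Z'\|_{\rm HS}+\|S_0\|_{\rm HS}$. In each case (9) completes the proof. ∎

**Proof of Theorem 3.** We verify the conditions of Proposition 3 by means of two estimates.

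First, let $p\in\{p_1,p_2\}$ and let $g$ be a unit vector in the span of the $e_j$ with $\lambda_j\ge\lambda$. Then $u=\mathcal L_2^{-1}J_pg$ satisfies

$$\|u\|_{H^2}\le C\lambda^{-k},\qquad\|u\|_{L^2}\le C\lambda^{-k-2}. \tag{15}$$

The first bound holds because $\|J_pg\|_{L^2}\le C\|\Lambda^{-k}g\|$ by (12). For the second, write $J_pg=(1-\Delta_{\partial\Omega})J_p\Lambda^{-2}g$ in the collar. For $\psi\in L^2(\Omega)$, tangential integration by parts gives

$$\Big|\int_\Omega u\psi\Big|=\Big|\int_\Omega J_pg\;(\mathcal L_2^\dagger)^{-1}\psi\Big|\le C\|J_p\Lambda^{-2}g\|_{L^2}\|(\mathcal L_2^\dagger)^{-1}\psi\|_{H^2}\le C\lambda^{-k-2}\|\psi\|_{L^2}.$$

Second, let $\mathcal U=\{\mathcal L_2^{-1}(I-V^*V)f:\|f\|_{\mathcal H}\le1\}$. Since $I-VV^*=\sigma_\varepsilon^2\Sigma_2^{-1}$, an element $u$ of $\mathcal U$ has $u(X)=\sigma_\varepsilon^2\Sigma_2^{-1/2}Vf$. Hence $|u(X)|\le\sigma_\varepsilon$ and $\|u\|_{H^{k+2}}\le C$ for all $u\in\mathcal U$. By (12), $\psi_j=P_\varphi\Lambda^{k+1/2}e_j\in C_c^\infty(\Omega)$ satisfies $\|\psi_j\|_{H^2}\le C\lambda_j^{k+2}$. So (13) gives

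$$\|(I-V^*V)\tilde J_\varphi e_j\|_{\mathcal H}=\sup_{u\in\mathcal U}\int_\Omega u\,\mathcal L_2^\dagger\psi_j\le C\lambda_j^{k+2}\sup_{u\in\mathcal U}\|u\|_{L^2(\operatorname{supp}\psi_j)}. \tag{16}$$

*Quasi-uniform points.* Let $\rho=n^{\beta_{\rm qu}}\le n^{1/3}$. By (7), every $u\in\mathcal U$ satisfies

$$\|u\|_{L^2}\le C\big(n^{-(k+2)/3}+\sigma_\varepsilon n^{-1/2}\big)\le C\rho^{-k-2}.$$

By (16), the sum in (L) is at most $C\sum_{\lambda_j\le\rho}\lambda_j^{-2}(\lambda_j/\rho)^{2k+4}=O(1)$.

For (H), we claim that $|\Sigma_2^{-1/2}\mathbf y|^2\le Cn^{-1}\rho^{2k+4}|\mathbf y|^2$ for all $\mathbf y\in\mathbb R^n$. If $\sigma_\varepsilon>0$, this holds because $\rho^{2k+4}=n$. If $\sigma_\varepsilon=0$, the left side is the least squared RKHS norm of an interpolant of $\mathbf y$. Interpolating by disjoint bumps of radius $c_0n^{-1/3}$ bounds it by $Cn^{(2k+4)/3-1}|\mathbf y|^2$, as claimed.

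Now let $u_j=\mathcal L_2^{-1}J_pe_j$ with $\lambda_j>\rho$. The scaled Sobolev inequality on the disjoint balls and (15) give

$$|u_j(X_n)|^2\le Cn\big(\|u_j\|_{L^2}^2+n^{-4/3}\|u_j\|_{H^2}^2\big)\le Cn\rho^{-4}\lambda_j^{-2k}.$$

Thus $|VJ_pe_j|^2\le C(\rho/\lambda_j)^{2k}$, and (H) follows. This proves the first limit in (5).

*Arbitrary points.* Let $\rho=n^{\beta_{\rm opt}}$. If $\sigma_\varepsilon=0$, the sum in (H) is at most $\rho^{-2}\|VJ_p\|^2_{\rm HS}\le Cn\rho^{-2}=C$.

If $\sigma_\varepsilon>0$, combine (15) with Agmon's inequality $\|u\|_{L^\infty}\le C\|u\|_{L^2}^{1/4}\|u\|_{H^2}^{3/4}$. Taking the supremum over $g$ gives $\sum_{\lambda_j\ge\rho}u_j(x)^2\le C\rho^{-2k-1}$ for every $x\in\Omega$. The sum in (H) is then at most $C\sigma_\varepsilon^{-2}n\rho^{-2k-3}=O(1)$. So (H) holds for every sequence of point sets, which proves the upper bound in the second limit.

*Graded points.* It remains to construct sets that satisfy (L) with $\rho=n^{\beta_{\rm opt}}$. Let $\epsilon=1/\ln n$. Set $\vartheta=1$ if $\sigma_\varepsilon=0$ and $\vartheta=(2k+4)/3$ otherwise, so that $3\vartheta-1=1/\beta_{\rm opt}\ge2$. For each integer $l$ with $2^l\le\epsilon^2\rho$, consider the layer

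$$\Omega_l=\{x\in\Omega:2^{-l}\le\operatorname{dist}(x,\partial\Omega)\le2^{1-l}\}.$$

It is empty for $l$ below a fixed bound. Cover each non-empty layer by the lattice cubes of side $h_l=\epsilon2^{-l\vartheta}$ that meet it. For large $n$ these cubes lie in $\Omega$. Inside each cube place a scaled copy of a fixed tensor grid with $\lceil k+2\rceil^3$ points. The total number of points is at most

$$C\sum_l2^{-l}h_l^{-3}\le C\epsilon^{-3}(\epsilon^2\rho)^{1/\beta_{\rm opt}}\le C\epsilon n.$$

Add arbitrary points to reach $n$.

On a cube $\square$ of side $h_l$, the Bramble–Hilbert lemma and scaling give

$$\|u\|^2_{L^2(\square)}\le C\Big(h_l^{2k+4}|u|^2_{H^{k+2}(\square)}+h_l^3\sum_{x\in X_n\cap\square}u(x)^2\Big).$$

Summing over the cubes of one layer, we obtain for $u\in\mathcal U$

$$\|u\|_{L^2(\Omega_l)}^2\le C\big(h_l^{2k+4}+\sigma_\varepsilon^2h_l^3\big)\le C\epsilon^32^{-l(2k+4)}.$$

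There is $c_\varphi>0$ such that, for $\lambda_j\le c_\varphi\epsilon^2\rho$, the support of $\psi_j$ is covered by a bounded number of these layers, all with $2^l\asymp\lambda_j$. By (16), such indices contribute $O(\epsilon^3\ln n)$ to (L). The remaining indices contribute at most $C\sum_{c_\varphi\epsilon^2\rho<\lambda_j\le\rho}\lambda_j^{-2}=O(\ln\ln n)$. Hence (L) holds. ∎

**Proof of Theorem 4.** The last term in (10) has bounded variance. The middle term is a sum of independent centred $\chi^2_1$ variables with uniformly bounded weights. By (9) its variance is $\frac12\|D\|^2_{\rm HS}=2\,\mathrm{KL}(X_n)+O(1)$, which tends to infinity. Lyapunov's central limit theorem gives the first claim.

Let $\mathbb P_i^{\rm FE}$ be the finite element data law and $\Sigma_i^{\rm FE}$ its covariance. By Assumption 2, $D_i=\Sigma_i^{-1/2}\Sigma_i^{\rm FE}\Sigma_i^{-1/2}-I$ satisfies $\|D_i\|_{\rm HS}\le C\sigma_\varepsilon^{-2}n\,n_{\rm FE}^{-q}\to0$. Likewise $|\Sigma_i^{-1/2}(m^{\rm FE}_{u,i}-m_{u,i})(X_n)|\to0$.

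Under $\mathbb P_1$, the vector $\mathbf z_i=\Sigma_i^{-1/2}(\mathbf Y-m_{u,i}(X_n))$ has bounded mean, and its covariance is $I$ for $i=1$ and $I+D$ for $i=2$. Put $D_i'=I-(I+D_i)^{-1}$. Then $\|D_i'\|_{\rm HS}\to0$ and $\ln\det(I+D_i)=\operatorname{tr}D_i'+o(1)$, so

$$\ln\frac{d\mathbb P_i^{\rm FE}}{d\mathbb P_i}(\mathbf Y)=\tfrac12\big(\mathbf z_i^\intercal D_i'\mathbf z_i-\operatorname{tr}D_i'\big)+o_{\mathbb P}(1).$$

The bracket has variance $o(1)$, and its mean is at most $\|D_i'\|_{\rm HS}(\|D\|_{\rm HS}+C)$ in absolute value. Hence $\ln\mathrm{BF}^{\rm FE}(X_n)-\ln\mathrm{BF}(X_n)=o_{\mathbb P}\big(\sqrt{\mathrm{KL}(X_n)}\big)$, which proves the second claim. ∎
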